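# Pooling the KL Budget over Time Makes Robust Reinforcement Learning Horizon-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust reinforcement learning (RL) with a generative model, against an adversary that may spend on average $\delta$ nats of Kullback–Leibler (KL) divergence per step. The usual $(s,a)$-rectangular set enforces this limit at every step, and the resulting problem is known to be harder than standard RL. We show that its dependence on the horizon comes from rectangularity. Let the adversary move a fraction $\alpha$ of its budget freely across time. The uncertainty set grows with $\alpha$, from the rectangular set at $\alpha=0$ to the trajectory-level entropy ball of Hansen and Sargent at $\alpha=1$. We determine the minimax sample complexity of this family up to logarithmic factors, for radii $\delta\ge1-\gamma$ outside two narrow windows. For every $\alpha>0$, the normalized return is optimized to accuracy $\epsilon$ from

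$$\widetilde O\Big(\frac{|\mathcal S||\mathcal A|}{\alpha^2\epsilon^2}\Big(\frac1\delta+\frac1p\Big)\Big)$$

samples, where $p$ bounds the positive transition probabilities from below. This is optimal at long horizons. In unnormalized units, the horizon exponent falls from $4$ to $2$, below the exponent $3$ of standard RL. The running time is also free of the horizon, and one learned policy is near-optimal for all large discount factors, with no mixing or communication assumption.

## 1 Introduction

Robust RL seeks a policy that performs well when the deployed transition law differs from that of the simulator. KL divergence is a common measure of this difference. The RL literature bounds it separately at each state-action pair [2, 3]. Robust control and economics bound it along the whole trajectory [4, 5].

Let $H=1/(1-\gamma)$. We measure accuracy $\epsilon$ in the normalized return, which lies in $[0,1]$. To express our sample sizes in the unnormalized units of [1], multiply them by $H^2$.

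Standard RL needs $\widetilde\Theta(H/\epsilon^2)$ samples per state-action pair [6, 7]. For the rectangular KL set of constant radius, Wang, Deng, Bastian and Zou [1] placed the answer between $(H^2+1/p)/\epsilon^2$ and $(H^2+H/p)/\epsilon^2$. Their lower bounds use two instances. In one the adversary blocks an escape, and in the other it inflates a rare transition.

The blocking instance suggests a question. A state with reward $0$ keeps the agent with nominal probability $x$, and otherwise releases it to an absorbing state with reward $1$. Holding the agent costs $\log(1/x)$ nats per step. A rectangular adversary either can or cannot afford this, so the value changes by a constant within a window of $x$ of width about $1/H$. An adversary that can move its budget, and is slightly short of it, simply holds the agent a little less long. How much of the cost of KL robustness, then, is due to the rule that the budget cannot be moved?

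We answer this by letting the adversary pool a fraction $\alpha$ of its budget. Put $\bar\delta=\min\{\delta,1\}$ and

$$H_1=\min\Big\{H,\frac1{\alpha^2\bar\delta}\Big\},\qquad H_2=\min\Big\{H,\frac1{\alpha\bar\delta}\Big\},$$

$$\Gamma=H_1\Big(1+\frac{\bar\delta}p\Big)+\mathbb 1\{\delta>p/2\}\,\bar\delta e^\delta H_2^2. \tag{1}$$

- **Minimax rate.** Value iteration with a capped dual variable needs $\widetilde O(\Gamma/\epsilon^2)$ samples per pair, and no learner does better (Theorems 3.1 and 3.2). Pooling replaces the horizon by $H_1$ and $H_2$. The larger uncertainty set gives the stronger guarantee and needs fewer samples.
- **Horizon-free learning and planning.** For $\alpha>0$, neither the sample size nor the running time depends on $H$, even logarithmically (Theorem 3.3). This includes the average-reward limit of arbitrary multichain models.
- **The rectangular case.** Setting $\alpha=0$ closes the polynomial gaps of [1] in the range covered by our bounds (Section 3.4).
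- **Technique.** We charge the sampling error of each transition row either to the variance of the value function or to the pooled budget spent there. One family of hard instances gives all the lower bounds.

| Uncertainty set | Reference | Upper bound | Lower bound |
|---|---|---|---|
| None | [6, 7] | $H$ | $H$ |
| Rectangular | [9] | $H^2/p$ | – |
| Rectangular | [1] | $H^2+H/p$ | $H^2+1/p$ |
| Pooled fraction $\alpha\in[0,1]$ | This work | $\min\{H^2,\alpha^{-2}\}+\min\{H,\alpha^{-2}\}/p$ | Same |
| Trajectory ball, $\alpha=1$ | This work | $1/p$ | Same |

*Table 1: Samples per pair at $\delta=1$, omitting $\epsilon^{-2}$ and logarithms.*

### 1.1 Related Work

**Standard RL.** Our analysis uses the absorbing-state argument of Agarwal, Kakade and Yang [7], and a pointwise form of the total-variance argument of Azar, Munos and Kappen [6].

**Rectangular KL sets.** Bounds in terms of $p$ appear in [11, 8, 9, 1]. Lemma B.2 refines the variance-transfer lemmas of [1], and our two parameter choices in Appendix C follow their blocking and rare-transition mechanisms.

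**Budgets along the trajectory.** The set with $\alpha=1$ and its duality with entropic risk are classical [4, 5, 12]. Searching a grid of multipliers is used in [13]. Sample complexity bounds for the associated KL-penalized problem [14, 15, 16] are exponential in $H$ at a fixed penalty weight, which is unavoidable without a lower bound on transition probabilities [15]. Our intermediate sets are in the spirit of budgeted adversaries [17] and comprehensive robust counterparts [18]. We know of no earlier minimax rate for any $\alpha>0$.

**Other uncertainty sets.** Total variation sets can be easier than standard RL [10, 19]. Unlike KL sets, they let the adversary jump to any state. General non-rectangular sets are computationally hard [20]. Ours remain tractable because a single scalar constraint couples the steps. Our horizon reduction is related to value-iteration bounds for entropy games [21].

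## 2 Problem Formulation and Preliminaries

The model has $S=|\mathcal S|$ states, $A=|\mathcal A|$ actions, known rewards $r(s,a)\in[0,1]$, a known initial distribution $\rho$, and a discount factor $\gamma\in[1/2,1)$. Every positive entry of the unknown nominal kernel $P^0$ is at least $p$.

At time $t$ the adversary sees the history, including $a_t$, and a private random seed. It then chooses the law $Q_t\ll P^0_{s_t,a_t}$ of the next state. Fix $\delta>0$ and $\alpha\in[0,1]$, and define the *excess*

$$\kappa(Q\|P)=\big(\mathrm{KL}(Q\|P)-\delta_0\big)_+,\qquad \delta_0=(1-\alpha)\delta .$$

The adversary is *admissible* if

$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,\kappa(Q_t\|P^0_{s_t,a_t})\le\alpha\delta. \tag{2}$$

Let $J^\pi$ be the infimum of $(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)$ over admissible adversaries. Let $J^*=\sup_\pi J^\pi$, over all history-dependent randomized policies. A policy is $\epsilon$-optimal if $J^\pi\ge J^*-\epsilon$.

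At $\alpha=0$, condition (2) requires $\mathrm{KL}\le\delta$ at every step, which is the problem of [1]. At $\alpha=1$, it bounds the discounted relative entropy of the trajectory. Raising $\alpha$ by $t$ raises the excess by at most $t\delta$, so the admissible set grows with $\alpha$.

### 2.1 Strong Duality

For a distribution $P$, a vector $w$ and $\lambda\ge0$, let

$$\sigma_{P,\lambda}(w)=\min_{Q\ll P}\{Qw+\lambda\kappa(Q\|P)\}.$$

This map is monotone in $w$, commutes with adding constants, and lies between the minimum of $w$ on the support of $P$ and $Pw$. For a deterministic stationary policy $\pi$, put

$$(T^\pi_\lambda v)(s)=(1-\gamma)r(s,\pi(s))+\gamma\sigma_{P^0_{s,\pi(s)},\lambda}(v).$$

Let $v^\pi_\lambda$ and $v^*_\lambda$ be the fixed points of the contractions $T^\pi_\lambda$ and $\max_\pi T^\pi_\lambda$. Both take values in $[0,1]$. Put $b=\gamma\alpha\delta H$.

**Lemma 2.1.** *(a) With the value at $\mu=0$ defined by continuity,*

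$$\sigma_{P,\lambda}(w)=\max_{0\le\mu\le\lambda}\big\{-\mu\log Pe^{-w/\mu}-\mu\delta_0\big\}. \tag{3}$$

*There is an optimal pair $(Q,\mu)$ such that $Q\propto Pe^{-w/\mu}$ if $\mu>0$, and $\mu=\lambda$ if $\kappa(Q\|P)>0$.*

*(b) If $\alpha>0$, then*

$$J^\pi=\max_{\lambda\ge0}\{\rho v_\lambda^\pi-\lambda b\},\qquad J^*=\max_{\lambda\ge0}\{\rho v^*_\lambda-\lambda b\}.$$

*Both maxima are attained at some $\lambda\le1/b$, and a deterministic stationary policy attains $J^*$.*

*Proof.* For (a), write $\lambda t_+=\max_{0\le\mu\le\lambda}\mu t$, then apply the minimax theorem and the Gibbs variational formula.

For (b), fix any policy. The seed makes the set of attainable pairs of return and cost convex. The nominal kernel satisfies (2) strictly. Lagrange duality therefore applies to the constraint $\mathbb E\sum_t\gamma^{t+1}\kappa_t\le b$. For fixed $\lambda$, dynamic programming solves the penalized game, and a greedy policy for $v_\lambda^*$ is optimal in it. Now interchange the suprema over $\pi$ and $\lambda$. The objective is nonnegative at $\lambda=0$ and negative for $\lambda>1/b$. ∎

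For $\alpha=0$ we use the single multiplier $\lambda=\infty$, restrict to $\kappa=0$, and read $\lambda b$ and $\lambda\kappa$ as zero. Then (3) is the usual rectangular dual [2].

### 2.2 Generative Model and Empirical Transition Kernel

As in [1], the learner receives $N$ independent samples from each row $P^0_{s,a}$ and returns a stationary policy, possibly randomized. We write $\widehat P$ for the empirical kernel.

**Notation.** The symbols $c,C$ denote positive universal constants, and $\ell=\log(e/p)$. We write $\mathrm{kl}(y,x)$ for the KL divergence between Bernoulli laws, $\mathrm{sd}$ for standard deviation, and $\operatorname{logit}x=\log\frac{x}{1-x}$. Tildes hide logarithmic factors.

## 3 Main Results

By (3), pooling changes robust value iteration in one way: the dual variable is capped at $\lambda$.

**Algorithm 1 (Capped robust value iteration).** Set $\theta=\epsilon/100$. Let $\mathcal L=\{j\theta/b:1\le j\le\lceil3/\theta\rceil\}$, or $\mathcal L=\{\infty\}$ if $\alpha=0$.

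1. For each $\lambda\in\mathcal L$, start from $v=0$ and perform $\lceil H\log(2H/\theta)\rceil$ iterations of
$$v(s)\leftarrow\max_a\{(1-\gamma)r(s,a)+\gamma\sigma_{\widehat P_{s,a},\lambda}(v)\}.$$
2. Choose the $\widehat\lambda$ whose final iterate maximizes $\rho v-\lambda b$.
3. Return a greedy policy $\widehat\pi$ for that iterate.

### 3.1 Sample Complexity Upper Bound

**Theorem 3.1.** *Let $\alpha\in[0,1]$, $1/H\le\delta\le\log(1/p)$ and $\epsilon,\eta\in(0,1)$. Put $L=\log\frac{2SAH}{\epsilon\eta}$. If*

$$N\ge C\ell^4L\,\Gamma/\epsilon^2,$$

*then $\widehat\pi$ is $\epsilon$-optimal with probability at least $1-\eta$. For $\alpha=0$, this holds for all initial states simultaneously.*

For $\delta\ge\log(1/p)$, the adversary can force any supported transition at every step. All values of $\alpha$ then give the worst-path problem treated in [1].

### 3.2 Sample Complexity Lower Bound

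**Theorem 3.2.** *Let $\alpha\in[0,1]$, $1/H\le\delta\le\log(1/p)-3$ and $\epsilon\in(0,1)$. Put $L_0=\log\frac{H_1}{p\epsilon}$. Assume $\epsilon\le cL_0^{-5}$, $S\ge CH_1L_0^5$ and $A\ge2$. If*

$$N\le\frac{c}{L_0^7\epsilon^2}\Big[H_1\Big(1+\frac{\bar\delta}p\Big)+\mathbb 1\{\delta\ge2p\}\,\bar\delta e^\delta H_2^2\Big],$$

*then for every learner there is a model in the class on which $J^*-J^{\widehat\pi}>\epsilon$ with probability greater than $1/3$.*

### 3.3 Horizon-Free Robust RL

**Theorem 3.3.** *Let $\alpha>0$, $0<\delta\le\log(1/p)$ and $\epsilon,\eta\in(0,1)$. Put $M=S/(\alpha\bar\delta\epsilon)$ and $H_0=CM\log(eM/p)$. Run Algorithm 1 at horizon $H_0$ with*

$$N\ge\frac{C\ell^4}{\alpha^2\epsilon^2}\Big(\frac1\delta+\frac1p\Big)\log\frac{2SAH_0}{\epsilon\eta}.$$

*With probability at least $1-\eta$, its output is $3\epsilon$-optimal simultaneously at every horizon $H\ge H_0$. It is also $3\epsilon$-optimal for the robust average reward, defined as the limit $\gamma\to1$. The algorithm solves $\widetilde O(S^2A/(\alpha\bar\delta\epsilon^2))$ one-dimensional concave problems of the form (3).*

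For $1/\delta\le H<H_0$, Theorem 3.1 already gives these sample and time bounds. No such theorem holds at $\alpha=0$ and $\delta\ge2p$, by Theorem 3.2.

A larger set lowers the guaranteed value. The next result bounds this price, with subscripts showing $\alpha$.

**Proposition 3.4.** *Let $h$ be the largest range of the unnormalized optimal rectangular value function over the support of one nominal row. Then $J_0^*-\alpha h\le J_\alpha^*\le J_0^*$.*

*Proof.* The upper bound follows from nesting. Let $v$ be the normalized rectangular value. At any row, its rectangular dual optimizer satisfies $\mu\delta\le h/H$, because (3) is at least the minimum of $v$ on the support. Put $\lambda=h/(H\delta)$. For every $Q$,

$$Qv+\lambda\kappa(Q\|P)\ge Qv+\mu(\mathrm{KL}(Q\|P)-\delta),$$

and the right side is at least the rectangular robust expectation of $v$. Hence $v_\lambda^*\ge v$, so $J_\alpha^*\ge\rho v-\lambda b\ge J_0^*-\alpha h$. ∎

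### 3.4 Tightness of Upper and Lower Bounds

Put $B=\bar\delta H\ge1$. Under the hypotheses of Theorem 3.2, the minimax number of samples per pair is $\widetilde\Theta(\Gamma/\epsilon^2)$, with $\Gamma$ of the following order.

| Pooled fraction | $\delta\le p/2$ | $\delta\ge2p$ |
|---|---|---|
| $\alpha\ge B^{-1/2}$ | $1/(\alpha^2\delta)$ | $1/(\alpha^2p)$ |
| $B^{-1}\le\alpha\le B^{-1/2}$ | $H$ | $\bar\delta H/p+e^\delta/(\alpha^2\bar\delta)$ |
| $\alpha\le B^{-1}$ | $H$ | $\bar\delta H/p+\bar\delta e^\delta H^2$ |

**Case 1: $\alpha\ge B^{-1/2}$.** The horizon has disappeared. The bounds also match for $p/2<\delta<2p$, since the second term of (1) is dominated there. At $\alpha=1$, of the two mechanisms in [1], only the cost of rare transitions survives.

**Case 2: $B^{-1}\le\alpha\le B^{-1/2}$.** A pooled reserve of $\alpha B$ nats divides the blocking term by $(\alpha B)^2$. The other term keeps its rectangular size.

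**Case 3: $\alpha\le B^{-1}$.** This contains the rectangular problem. At constant radius, the upper bound of [1] is tight, and the $1/p$ term of their lower bound gains a factor $H$. At small radii, the factors $\sqrt\delta$ in their upper bound become $\delta$. For $\delta\le p/2$ the rate is that of standard RL. Their blocking lower bound thus does not apply in that part of their case $p\ge1-\gamma$: its hard instance contains a transition probability of order $\delta$.

## 4 Conclusion

The horizon cost of KL-robust RL comes from enforcing the divergence bound at each step. Letting any fixed fraction of the budget move across time removes that cost from both learning and planning. Formula (1) describes the whole transition between the two classical uncertainty sets.

## A Limitations

The lower bound concerns $N$ samples from every pair and stationary output policies, and it needs about $H_1$ states. We do not treat $\delta<1/H$. We do not prove matching bounds for $\log(1/p)-3<\delta<\log(1/p)$, or for $p/2<\delta<2p$ when $\alpha<B^{-1/2}$. Logarithmic factors are not optimized.

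Pooling can also be conservative. If a very unlikely path leads to an absorbing failure state, $J_0^*-J_\alpha^*$ can be of constant order.

## B Proof of Theorem 3.1: Upper Bound Analysis

We repeatedly use $\delta\le\ell\bar\delta$ and $H_1\ge H_2\ge1/\bar\delta$. In particular, $\Gamma\ge1/\bar\delta+1/p$. Fix an optimal pair $(\pi^*,\lambda^*)$ from Lemma 2.1. Let $\widehat v_\lambda$ be the analogue of $v_\lambda^*$ for the empirical kernel.

### B.1 Concentration results

Put $\tau=C\ell\sqrt{L/N}$. Call a nominal row $P$, with empirical version $\widehat P$, *accurate at* $v$ if

$$|(\widehat P-P)h|\le\tau\min\{\mathrm{sd}_P(h),\mathrm{sd}_{\widehat P}(h)\}$$

for every vector $h$ that is a monotone function of $v$.

**Lemma B.1.** *With probability at least $1-\eta$, every row has the following two properties.*

1. *$|\widehat P-P|\le P/8$ entrywise.*
2. *For each $v\in\{v^*_{\lambda^*}\}\cup\{\widehat v_\lambda:\lambda\in\mathcal L\}$, the row is accurate at some $\tilde v\in[0,1]^S$ with $\|\tilde v-v\|_\infty\le\theta/H$.*

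*Proof.* Since $N\ge CL/p$, the first property follows from the Chernoff bound. It makes the two standard deviations comparable.

Let $v$ be independent of the row's samples. A sublevel set $E$ of $v$ has $q=P(E)\in\{0,1\}$ or $q(1-q)\ge p/2$. Bernstein's inequality therefore gives

$$|(\widehat P-P)(E)|\le C\sqrt{q(1-q)L/N}$$

for all such sets, except with probability $Se^{-C'L}$. Here $C'$ can be made as large as needed.

Let $h$ be a monotone function of $v$, and put $q_z=P(h>z)$. Integrating over levels gives

$$|(\widehat P-P)h|\le C\sqrt{L/N}\int\sqrt{q_z(1-q_z)}\,dz .$$

By Chebyshev's inequality, the integrand is at most $\min\{1,\mathrm{sd}_P(h)/|z-Ph|\}$. It vanishes when $|z-Ph|>\mathrm{sd}_P(h)/\sqrt p$. The integral is thus at most $2\ell\,\mathrm{sd}_P(h)$. This proves accuracy at $v$, and covers $v^*_{\lambda^*}$.

For $\widehat v_\lambda$ and a row at state $s$, make $s$ absorbing with reward $z\in[0,1]$ in the empirical model. The optimal penalized value $v^{s,z}$ of this model is independent of the samples from $s$. It is $1$-Lipschitz in $z$, and it equals $\widehat v_\lambda$ at $z=\widehat v_\lambda(s)$. Take a grid of $z$ with spacing $\theta/H$, and apply a union bound over rows, $\lambda$ and $z$. ∎

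### B.2 Variance transfer with a pooled budget

**Lemma B.2.** *Let every positive entry of $P$ be at least $7p/8$. Let $w\in[0,2]^S$ and $0<\lambda\le16/(\alpha\delta H)$. Let $(Q,\mu)$ be an optimal pair for $\sigma_{P,\lambda}(w)$ with $\mu>0$, and put $h=Q/P$. Then*

$$\mu\,\mathrm{sd}_P(h)\le C\ell\sqrt\Gamma\,\Big(\mathrm{Var}_Q(w)+\lambda\kappa(Q\|P)+\frac1H\Big).$$

*Proof.* Write $k=\mathrm{KL}(Q\|P)$, $\mathcal V=\mathrm{Var}_Q(w)$ and $\chi^2=\mathrm{Var}_P(h)$. With $f(h)=h\log h-h+1$,

$$Pf(h)=k,\qquad \log h=k-(w-Qw)/\mu .$$

We first record three estimates.

(i) If $h$ lies between two positive universal constants, then

$$k\le\chi^2\le Ck,\qquad \mu^2\chi^2\le C\mu^2\mathrm{Var}_Q(\log h)=C\mathcal V .$$

(ii) For $t\ge e^2$, put $E=\{h>t\}$. Off $E$ we have $(h-1)^2\le Ctf(h)$. On $E$ we have $f(h)\ge h$, so $Q(E)\le k$. Since $\sum_EQ^2/P\le CQ(E)^2/p$,

$$\chi^2\le Ctk+CQ(E)^2/p. \tag{4}$$

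(iii) We always have $\mu^2k\le C(\mathcal V+k)$. This is trivial if $\mu\le2$. Otherwise $h\in[1/e,e]$, and (i) applies.

**Case 1: $k>\delta+\bar\delta/2$.** The excess $\kappa$ is at least $k-\delta>\bar\delta/2$. Hence $\mu=\lambda$ and $k\le\kappa+\delta\le3\ell\kappa$. Taking $t=e^2$ in (4) gives

$$\chi^2\le Ck^2(1/\bar\delta+1/p)\le C\ell^2\Gamma\kappa^2,$$

which proves the claim.

**Case 2: $k\le\delta+\bar\delta/2$.** Put $u=\mathcal V+1/H$, so that $\mathcal V\le Hu^2$ and $1\le H^2u^2$. The bound $\mu\le\lambda$ gives $\mu^2k\le Cu^2/(\alpha^2\bar\delta)$. Using also $k\le2\ell\bar\delta$ and $\bar\delta H\ge1$,

$$\min\{\mu^2k,\mathcal V\}\le CH_1u^2,\qquad \min\{\mu^2k,\mathcal V+k\}\le C\ell\bar\delta H_2^2u^2. \tag{5}$$

Suppose $\delta\le p/2$. Then $f(h)\le k/(7p/8)\le6/7$ on the support, so $h$ is bounded away from $0$ and $\infty$. Estimate (i) and (5) give $\mu^2\chi^2\le CH_1u^2$.

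Suppose $\delta>p/2$, and take $t=e^{k+2}$ in (4). On $E$ we have $|w-Qw|>2\mu$, so $Q(E)\le\min\{k,\mathcal V/\mu^2\}$. By (iii) and (5),

$$\mu^2\chi^2\le Ce^k\min\{\mu^2k,\mathcal V+k\}+C\frac kp\min\{\mu^2k,\mathcal V\}\le C\ell\,\Gamma u^2. \qquad∎$$

### B.3 Comparing the two models

Let $\phi(z)=z-\theta z^2$ on $[0,2]$. It is concave, $\phi'\in[1-4\theta,1]$, and its range contains $[0,1]$. We work on the event of Lemma B.1. The subscripts $1,2$ denote the nominal and empirical models, in either order. Fix

$$0<\lambda'\le8/b,\qquad 0\le\lambda\le(1-5\theta)\lambda' .$$

**Lemma B.3.** *If a row is accurate at $v\in[0,1]^S$ and $w=\phi^{-1}(v)$, then*

$$\sigma_{P_1,\lambda}(v)\le\phi\big(\sigma_{P_2,\lambda'}(w)\big)+\theta/H .$$

*Proof.* Let $(Q,\mu)$ be optimal for $\sigma_{P_1,\lambda'}(w)$. Put $\kappa=\kappa(Q\|P_1)$ and $\mathcal V=\mathrm{Var}_Q(w)$.

If $\mu>0$, then $h=Q/P_1$ is a monotone function of $v$. Using the same $\mu$ in (3) for $P_2$ gives

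$$\sigma_{P_1,\lambda'}(w)-\sigma_{P_2,\lambda'}(w)\le\mu\log(P_2h)\le\mu(P_2-P_1)h\le\tau\mu\,\mathrm{sd}_{P_1}(h).$$

By Lemma B.2 and the assumption on $N$, this is at most

$$\mathcal R:=\theta(\mathcal V+\lambda'\kappa+1/H).$$

If $\mu=0$, the difference is nonpositive, because the two supports agree.

In both cases $Qw-\sigma_{P_2,\lambda'}(w)\le\mathcal R-\lambda'\kappa$. The bounds on $\phi'$ then give

$$\phi(Qw)\le\phi(\sigma_{P_2,\lambda'}(w))+\mathcal R-(1-4\theta)\lambda'\kappa .$$

On the other hand,

$$\sigma_{P_1,\lambda}(v)\le Q\phi(w)+\lambda\kappa=\phi(Qw)-\theta\mathcal V+\lambda\kappa .$$

Combine the last two displays and use $\lambda\le(1-5\theta)\lambda'$. The terms in $\mathcal V$ and $\kappa$ cancel or are nonpositive. ∎

**Lemma B.4.** *Let $v$ be one of the vectors in Lemma B.1, and let $\pi$ be any deterministic policy with $v\le T^\pi_{1,\lambda}v+\theta/H$. Then $v^\pi_{2,\lambda'}\ge v-10\theta$.*

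*Proof.* The two sides of Lemma B.3 are $1$- and $2$-Lipschitz in $v$. By Lemma B.1, its conclusion therefore holds for $v$ at every row, with $4\theta/H$ in place of $\theta/H$. Put $w=\phi^{-1}(v)\ge v$. Using $r\le\phi(r)+\theta$ and concavity,

$$\phi(w)\le(1-\gamma)\phi(r)+\gamma\phi(\sigma_{P_2,\lambda'}(w))+6\theta/H\le\phi(T^\pi_{2,\lambda'}w)+6\theta/H .$$

Since $\phi'\ge3/5$, we obtain $w\le T^\pi_{2,\lambda'}w+10\theta/H$. Iterating this inequality proves the claim. ∎

### B.4 Completing the proof

The final iterates of Algorithm 1 are within $\theta/(2H)$ of the vectors $\widehat v_\lambda$. Let $\widehat J$ be the maximum in its second step.

Choose $\lambda'\in\mathcal L$ at most $\theta/b$ above $\lambda^*/(1-5\theta)$. Then $\lambda'b\le\lambda^*b+11\theta$. Apply Lemma B.4 to $(v^*_{\lambda^*},\pi^*)$, with the nominal model first. This gives $\widehat v_{\lambda'}\ge v^*_{\lambda^*}-10\theta$, and hence

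$$\widehat J\ge J^*-22\theta .$$

Greediness shows that $(\widehat v_{\widehat\lambda},\widehat\pi)$ satisfies the hypothesis of Lemma B.4 with the empirical model first. Take $\lambda'=\widehat\lambda/(1-5\theta)$. Since $\widehat\lambda b\le4$, we have $\lambda'b\le\widehat\lambda b+40\theta\le8$. Lemma 2.1 yields

$$J^{\widehat\pi}\ge\rho v^{\widehat\pi}_{\lambda'}-\lambda'b\ge\widehat J-51\theta\ge J^*-73\theta\ge J^*-\epsilon .$$

For $\alpha=0$, all multipliers equal $\infty$, and the inequalities hold at each state. ∎

## C Proof of Theorem 3.2: Lower Bound

### C.1 Hard MDP design

Suppose that $p\le x<y<1$ and $\mathrm{kl}(y,x)=\delta$. Put

$$g=y(1-y),\qquad \Lambda=\operatorname{logit}y-\operatorname{logit}x,$$

and note that

$$y-x=y(1-x)(1-e^{-\Lambda}). \tag{6}$$

Suppose also that a number $D_0$ satisfies

$$D_0\le H,\qquad D_0^2g\le H_1,\qquad \alpha\delta D_0\le\Lambda,\qquad D_0g\ge\frac1{60\ell^2}. \tag{7}$$

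We show that every learner fails when

$$N\le\frac{c}{L_0^5\epsilon^2}\cdot\frac{D_0^2y^2(1-x)}x. \tag{8}$$

Section C.4 chooses $x$, $y$ and $D_0$.

Set

$$D=\lceil\max\{D_0,1/g\}\rceil,\qquad \xi=\frac1{6D^2g},\qquad m=\Big\lceil\frac1\xi\log\frac e{\xi\epsilon}\Big\rceil .$$

By (7), $1/g\le D^2g\le C\ell^4H_1$. Hence $\Lambda\le CL_0$ and $m\le CD^2gL_0\le CH_1L_0^5$.

**Transitions.** The states are the integers with $|i|\le m+D+3$, and the initial state is $0$. Any remaining states are unreachable and absorbing. Call $i$ *active* if $|i|\le m$. From an active state the next state is

$$i-3\operatorname{sgn}(i)+\lceil Dy\rceil-DZ,$$

where $Z\in\{0,1\}$ is a random shock. From an inactive state it is $i-3\operatorname{sgn}(i)$.

**Rewards.** Let $n(i)$ be the mean next state when the shock probability is $y$. Then $|n(i)-i|\le4$. For a small constant $c_1$, define

$$\zeta=\frac{c_1D_0}{DL_0},\qquad \beta=\frac{\zeta D}\Lambda,$$

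$$r(i)=\frac12+\zeta\big(i-\gamma n(i)\big)+\gamma\beta\alpha\delta\,\mathbb 1\{i\text{ inactive}\}.$$

We have $\zeta\le c_1$ and $\beta\alpha\delta\le c_1$. Also $\zeta|i|\le Cc_1D_0Dg\le Cc_1H$, by (7). Thus $r\in[0,1]$.

**Actions.** Put $\Delta=40\epsilon/(\zeta D)$. By (7) and $\epsilon\le cL_0^{-5}$,

$$\Delta/g\le C\epsilon L_0^3\le1/20,\qquad D\Delta\le1 .$$

Define $x'<y+\Delta$ by $\mathrm{kl}(y+\Delta,x')=\delta$. Each active state has a hidden *good* action $\omega_i\in\{0,1\}$, with nominal shock probability $x$. Every other action is *bad* and has nominal shock probability $x'$.

Let $z=\operatorname{logit}x'-\operatorname{logit}x$. Along the curve $\mathrm{kl}(\tilde y,\tilde x)=\delta$, implicit differentiation and (6) give

$$0<\frac{d\operatorname{logit}\tilde x}{d\tilde y}=\frac{\tilde\Lambda}{\tilde y-\tilde x}\le\frac{1+\tilde\Lambda}{\tilde y(1-\tilde x)} .$$

On $[y,y+\Delta]$ we have $\tilde\Lambda\le\Lambda+1$. Moreover, $1-\tilde x\ge(1-x)/e$ as long as $\operatorname{logit}\tilde x$ has grown by at most $1$. Since $y(1-x)\ge g$, integration shows that this remains true on the whole interval, and that

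$$0<z\le\frac{CL_0\Delta}{y(1-x)}\le\frac{CL_0^2\,\epsilon}{D_0\,y(1-x)}\le\frac c{L_0}. \tag{9}$$

### C.2 The value gap

Write $\overline{\mathbb E}[\cdot]=(1-\gamma)\mathbb E\sum_t\gamma^t[\cdot]$. Let $y_t$ be the shock probability chosen by the adversary. Since $\sum_t\gamma^t(i_t-\gamma i_{t+1})=0$, every policy and adversary have normalized return

$$\frac12+\gamma\,\overline{\mathbb E}\Big[\beta\alpha\delta\,\mathbb 1\{\text{inactive}\}-\zeta D(y_t-y)\,\mathbb 1\{\text{active}\}\Big]. \tag{10}$$

Suppose the agent always takes the good action. Convexity gives $\mathrm{kl}(y_t,x)\ge\delta+\Lambda(y_t-y)$. At active states this implies

$$\zeta D(y_t-y)\le\beta(\kappa_t-\alpha\delta).$$

Hence (10) is at least $\frac12+\gamma\beta(\alpha\delta-\overline{\mathbb E}\kappa_t)$. By (2), we conclude that $J^*\ge1/2$.

Against the learner's policy, let the adversary use $y$ after good actions and $y+\Delta$ after bad ones. It spends at most $\delta$ at each step, so it is admissible for every $\alpha$.

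We claim that it rarely visits inactive states. If $|i|\ge D+3$, the increment $X$ of $|i|$ satisfies

$$\mathbb EX\le-2,\qquad \mathbb EX^2\le2D^2g+16\le6D^2g,\qquad \xi|X|\le1 .$$

Therefore $\mathbb Ee^{\xi X}\le1-\xi$. If $|i|<D+3$, the next value of $e^{\xi|i|}$ is at most $e$. By induction, $\mathbb Ee^{\xi|i_t|}\le e/\xi$ for all $t$. The choice of $m$ now gives $\overline{\mathbb E}\,\mathbb 1\{\text{inactive}\}\le\epsilon$.

Let $d$ be the discounted occupancy distribution, and put

$$F=\sum_{i\text{ active}}d(i)\big(1-\widehat\pi(\omega_i\mid i)\big).$$

By (10) and $\gamma\ge1/2$,

$$J^*-J^{\widehat\pi}\ge20\epsilon F-\epsilon. \tag{11}$$

### C.3 The learner cannot find the good actions

Draw the bits $\omega_i$ independently and uniformly. They remain independent given the data.

The posterior log-odds of $\omega_i$ are $\pm z(n_{i,0}-n_{i,1})$, where $n_{i,a}$ counts the observed shocks under action $a$. By (8) and (9), $I:=Nz^2x(1-x)\le c/L_0$. Bernstein's inequality and a union bound show that, with probability at least $0.99$, all these log-odds have absolute value at most

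$$C\big(I+\sqrt{IL_0}+zL_0\big)\le1/10 .$$

On this event, each value of each bit has posterior probability at least $0.47$.

Fix such data, the learner's output, and all bits except $\omega_i$. Let $Q$ be the transition matrix induced by the policy and the adversary above, and let $\tau_i$ be the hitting time of $i$. Then

$$d(i)=\frac{(1-\gamma)\,\mathbb E_0\gamma^{\tau_i}}{\sum_jQ(i,j)\,(1-\gamma\,\mathbb E_j\gamma^{\tau_i})} .$$

Flipping $\omega_i$ changes only row $i$ of $Q$, and the hitting-time terms do not depend on that row. Since $\Delta\le g/20$, each entry of the row changes by a factor of at most $1.06$. The same is therefore true of $d(i)$.

The two possible values of $1-\widehat\pi(\omega_i\mid i)$ sum to at least $1$. Averaging over the posterior gives

$$\mathbb E\big[d(i)(1-\widehat\pi(\omega_i\mid i))\big]\ge0.44\,\mathbb E\,d(i).$$

Sum over active states, and then average over the data. This gives

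$$\mathbb EF\ge0.99\cdot0.44\,(1-\epsilon)\ge0.42 .$$

Since $F\le1$, we have $\mathbb P(F>0.1)>1/3$. By (11), the learner fails with probability greater than $1/3$ for some choice of the bits.

### C.4 Choice of parameters

We use the inequalities

$$\mathrm{kl}(y,x)\ge y\log(1/x)-\log2,\qquad \delta\le\mathrm{kl}(y,x)+\mathrm{kl}(x,y)=(y-x)\Lambda. \tag{12}$$

Recall that $f(h)=h\log h-h+1$.

**Case 1: rare shocks.** Take $x=p$, and let $y>p$ solve $\mathrm{kl}(y,p)=\delta$. Put $\nu=\max\{p,\bar\delta\}$.

- From $\delta\le y\log(1/p)$ we get $y\ge\nu/\ell$.
- If $y>e^2p$, then $y\le pf(y/p)\le\delta$. Hence $y\le e^2\nu$ in all cases.
- From (12) and $\delta\le\log(1/p)-3$ we get $1-y\ge1/\ell$.

Thus $\nu/\ell^2\le g\le e^2\nu$. By (6) and (12), $\delta\le y\Lambda\min\{1,\Lambda\}$. This gives $\Lambda/\delta\ge1/(e\sqrt{\bar\delta\nu})$.

It follows that $D_0=\sqrt{H_1/\nu}/e$ satisfies (7). Also $p\le x'\le ep\le1-p$, so the model belongs to the class. Finally,

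$$\frac{D_0^2y^2(1-x)}x\ge\frac{cH_1\nu}{\ell^2p}\ge\frac c{\ell^2}H_1\Big(1+\frac{\bar\delta}p\Big).$$

**Case 2: blocking, when $\delta\ge2p$.** Take $y=1-1/(4\ell H_2)$, and let $x<y$ solve $\mathrm{kl}(y,x)=\delta$.

By (12), $\log(1/x)\le\delta+\log2+1/2$, so $x\ge p$. Both $x$ and $x'$ are at most $e^{-\delta}\le1-p$. The model therefore belongs to the class.

Next, $1-x\le7\bar\delta$. This is trivial if $\delta\ge1$ or $1-x\le2(1-y)$. Otherwise it follows from $\delta\ge(1-x)f(1/2)$. By (12), $\Lambda\ge\delta/(7\bar\delta)$.

Thus $D_0=H_2/7$ satisfies (7), and

$$\frac{D_0^2y^2(1-x)}x\ge cH_2^2(e^\delta-1)\ge c\,\bar\delta e^\delta H_2^2 .$$

Substituting the better of the two choices into (8), and using $\ell\le L_0$, proves Theorem 3.2. ∎

## D Proof of Theorem 3.3

**Lemma D.1.** *Let $\alpha>0$ and $\gamma\le\gamma'<1$. Every deterministic stationary policy $\pi$ satisfies*

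$$|J^\pi_\gamma-J^\pi_{\gamma'}|\le\frac{CS\log(eH/p)}{\alpha\bar\delta H}.$$

*Proof.* Put $H'=1/(1-\gamma')$. For $\beta\ge0$, let $V_\gamma$ solve $V=r+\gamma\sigma_{P^0,\beta}(V)$ along the rows of $\pi$. Rescaling Lemma 2.1 gives

$$J_\gamma^\pi=\max_{0\le\beta\le2/(\alpha\delta)}\{\rho V_\gamma/H-\gamma\beta\alpha\delta\},$$

and likewise for $\gamma'$. The two penalty terms differ by at most $2/H$. It therefore suffices to compare $V_\gamma/H$ and $V_{\gamma'}/H'$ at a fixed $\beta$.

Write $V=V_{\gamma'}$ and $\sigma=\sigma_{P^0,\beta}$. Fix a state $s$, and let $V_{\min}$ be the minimum of $V$ on the support of its row. Since $0\le V\le H'$, the Bellman equation gives $|\sigma(V)-V(s)|\le1$. Forcing a minimizing successor costs at most $\beta\log(1/p)$. Hence

$$|V_{\min}-V(s)|\le1+\beta\log(1/p).$$

Put $U=\beta\log(H/p)$ and $R=1+2U$. Define $\psi$ by $\psi(0)=0$, with slope $1$ within distance $R$ of the set $\{V(s'):s'\in\mathcal S\}$ and slope $H/H'$ elsewhere. Then

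$$|\psi(t)-tH/H'|\le2SR .$$

Consider $w=V-V(s)$ and $w'=\psi(V)-\psi(V(s))$. They agree at successors where $V\le V_{\min}+U$. At all other successors, both exceed their common minimum by at least $U$. For $0<\mu\le\beta$, the ratio of $P^0e^{-w/\mu}$ and $P^0e^{-w'/\mu}$, in either order, is thus at most $1+e^{-U/\mu}/p$. By (3),

$$|\sigma(w)-\sigma(w')|\le\beta e^{-U/\beta}/p=\beta/H .$$

For $\beta=0$, the two values are equal.

The Bellman residual of $\psi(V)$ at discount $\gamma$ is $r+\gamma\sigma(w')-\psi(V(s))/H$. Subtract the identity $0=r+\gamma'\sigma(w)-V(s)/H'$, and use $|\sigma(w)|\le1$. The residual has absolute value at most $(\beta+1+2SR)/H$. Contraction now gives

$$\|V_\gamma/H-V_{\gamma'}/H'\|_\infty\le(\beta+1+4SR)/H .$$

Substituting $\beta\le2/(\alpha\delta)$ proves the lemma. ∎

At $H=H_0$, the bound in Lemma D.1 is at most $\epsilon$. Also $\Gamma\le C\alpha^{-2}(1/\delta+1/p)$, because $e^\delta\le1/p$. Theorem 3.1 therefore makes $\widehat\pi$ $\epsilon$-optimal at horizon $H_0$.

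By Lemma 2.1, the optimum at every horizon is attained by a deterministic stationary policy. Applying Lemma D.1 to that policy and to $\widehat\pi$ proves $3\epsilon$-optimality for all $H\ge H_0$. The lemma also shows that $J^\pi_\gamma$ and $J^*_\gamma$ converge as $\gamma\to1$, so the guarantee passes to the limit.

Finally, Algorithm 1 performs $O(SAH_0\epsilon^{-1}\log(H_0/\epsilon))$ row updates, which is the stated count. ∎
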